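\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,xspace}

\newcommand{\fedmega}{\textsc{FedMega}\xspace}
\newcommand{\bz}{\bm{z}}
\newcommand{\zb}{\bar{\bm{z}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tn}[1]{\left|\!\left|\!\left|#1\right|\!\right|\!\right|}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{Rem}{Remark}

\begin{document}

\title{Convergence of Satellite Federated Edge Learning:\\ A Short Proof and Two Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Satellites in a low-earth-orbit (LEO) constellation can train a shared model by averaging often within each orbit and only occasionally on the ground. Shi \emph{et al.} proposed the \fedmega algorithm for this purpose and analyzed it for non-convex losses by solving two coupled drift inequalities. This paper gives a shorter, self-contained proof with a single drift estimate. The deviation of the local models from a global average is written as one sum of projected gradients, and each term of the drift bound is read off from this sum. The result allows larger learning rates and has smaller constants. We also show, by one-dimensional counterexamples, that the original theorem is false as printed: one term has a power of the learning rate too many, and another lacks a factor equal to the number of local updates. We prove the corrected theorem for all parameter values, and the printed inequality itself for up to $13$ orbits and $46$ local updates.
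\end{abstract}

\section{Introduction}

LEO constellations collect more data than their short and slow ground contacts can deliver. Federated edge learning (FEEL) keeps these data on board and exchanges models instead. Since the links between satellites of one orbit are fast and stable, the authors in \cite{shi} proposed \fedmega, which averages the models within each orbit after every $E$ steps of stochastic gradient descent (SGD), and across orbits after every $T$ such intra-orbit rounds. Their main theorem \cite[Theorem 1]{shi} bounds the mean squared gradient for non-convex losses and non-IID data. Our aim is to prove such a bound with as little work as possible.

\subsection{Challenges and Related Works}

\subsubsection{Challenges for Two-Level Averaging}
The local models drift apart on two time scales. Differences between the data within an orbit act for at most $E$ steps, whereas differences between orbits act for up to $ET$ steps. Moreover, with $K$ satellites in $M$ orbits, only a fraction $(M-1)/K$ of the gradient noise variance remains as disagreement after an intra-orbit aggregation. Treating the algorithm as local SGD with period $ET$ loses both effects.

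\subsubsection{Recent Studies for Local SGD}
For one level of averaging, the standard argument combines a descent inequality over a whole round with a bound on the drift from the starting point of that round \cite{scaffold,fednova}. The authors in \cite{coop} expressed averaging by mixing matrices and unrolled the resulting recursion. We use both techniques. Lower bounds that exploit unequal curvature, either on the two sides of a point or on two devices, were developed in \cite{wood1,wood2,glasgow}. Our counterexamples adapt that idea.

\subsubsection{Recent Studies for Hierarchical SGD}
Apart from \cite{shi}, the closest result is \cite[Theorem 1]{wang}. It treats the same two-level iteration under a uniform bound on the divergence between groups, which is the case $\alpha=1$ of Assumption \ref{ass:inter} below, and it averages the squared gradient over all steps. Its error terms have the same orders as ours, so we do not claim a new rate. The authors in \cite{castiglia} gave a matrix analysis of multi-level SGD for IID data. Gossip within groups was studied in \cite{guo}, and star and ring topologies at both levels in \cite{zhou}. The two averaging projections that we use also appear in \cite{rodio}, where they split the disagreement into an intra-group and an inter-group part.

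\subsubsection{Limitations of Existing Studies}
The analyses in \cite{shi,wang,rodio} distinguish the drift of a device from its group and the drift of a group from the global average. These quantities interact. In \cite{wang}, the estimate of the first is built into the estimate of the second. In \cite{shi}, each is bounded in terms of the other by a separate chain of inequalities, and a $2\times2$ system is then inverted. We show that neither quantity has to be introduced.

\subsection{Contributions}
This paper makes three contributions.
\begin{enumerate}
\item We prove a convergence bound for \fedmega from the usual descent inequality and one identity, Eq.~\eqref{eq:identity}. In this identity, every gradient from an earlier intra-orbit round is multiplied by the same projection. The projection annihilates the differences within orbits and has rank $M-1$, which accounts for both effects described above.
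\item We deduce \cite[Theorem 1]{shi}, with two terms corrected, under the original assumptions and for the whole original range of learning rates. We also deduce the uncorrected inequality for $M\le13$ and $E\le46$. This includes all values of $M$ and $E$ in the simulations of \cite{shi}.
\item We show that each correction is necessary up to an absolute constant. In particular, the printed statement cannot be proved in general.
\end{enumerate}

\subsection{Organization and Notations}
Section \ref{sec:model} describes the algorithm, Section \ref{sec:conv} states the bounds, and Section \ref{sec:counter} gives the counterexamples. The main proof is in the Appendix. References to \cite{shi} are to its arXiv version of April 2024.

\emph{Notations:} We write $\|\cdot\|$ for the Euclidean norm, $\tr$ for the trace, and $x_+=\max\{x,0\}$. The indices $r$, $t$, and $e$ count global rounds, intra-orbit rounds, and local updates from zero.

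\section{System Model}\label{sec:model}

As in the convergence analysis of \cite{shi}, there are $M$ orbits of $K_0$ equally weighted satellites, and $K=MK_0$. Satellite $k$ of orbit $m$ has a differentiable loss $F_{m,k}:\mathbb{R}^d\to\mathbb{R}$. The orbit losses and the global loss are
\[
F_m=\frac1{K_0}\sum_{k=1}^{K_0}F_{m,k},\qquad F=\frac1M\sum_{m=1}^MF_m .
\]
Given a fixed initial model $\zb^0$ and a learning rate $\eta>0$, \fedmega runs $R$ global rounds. Round $r$ starts from $\bz_{m,k}^{r,0,0}=\zb^r$. For $0\le t<T$, the satellites perform local training and then intra-orbit aggregation:
\begin{align}
\bz_{m,k}^{r,t,e+1}&=\bz_{m,k}^{r,t,e}-\eta\nabla F_{m,k}^{r,t,e}(\bz_{m,k}^{r,t,e}),\qquad 0\le e<E,\label{eq:local}\\
\bz_{m,k}^{r,t+1,0}&=\frac1{K_0}\sum_{k'=1}^{K_0}\bz_{m,k'}^{r,t,E},\label{eq:intra}
\end{align}
where $\nabla F_{m,k}^{r,t,e}$ is a stochastic gradient of $F_{m,k}$. Let $\zb^{r,t}=\frac1K\sum_{m,k}\bz_{m,k}^{r,t,0}$. The round ends with the global aggregation $\zb^{r+1}=\zb^{r,T}$. The transmission schemes of \cite{shi} compute these averages exactly and play no part in the analysis.

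\section{Convergence Analysis for \fedmega}\label{sec:conv}

We work under the five assumptions of \cite{shi}, in which $\bm x,\bm y\in\mathbb{R}^d$ are arbitrary.

\begin{ass}[Lower Bound]\label{ass:lower}
$F(\bm x)\ge F^{\inf}>-\infty$.
\end{ass}

\begin{ass}[Smoothness]\label{ass:smooth}
$\|\nabla F_{m,k}(\bm x)-\nabla F_{m,k}(\bm y)\|\le L\|\bm x-\bm y\|$ for all $m,k$. Consequently,
$F(\bm y)\le F(\bm x)+\langle\nabla F(\bm x),\bm y-\bm x\rangle+\frac L2\|\bm y-\bm x\|^2$.
\end{ass}

\begin{ass}[Gradient Noise]\label{ass:noise}
Conditionally on all earlier steps, the $K$ stochastic gradients of a step are independent and unbiased, and each has mean squared error at most $\sigma^2$.
\end{ass}

\begin{ass}[Intra-orbit Dissimilarity]\label{ass:intra}
$\frac1{K_0}\sum_k\|\nabla F_{m,k}(\bm x)-\nabla F_m(\bm x)\|^2\le\delta_m^2$ for all $m$.
\end{ass}

\begin{ass}[Inter-orbit Dissimilarity]\label{ass:inter}
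$\frac1M\sum_m\|\nabla F_m(\bm x)\|^2\le\beta+\alpha\|\nabla F(\bm x)\|^2$, where $\alpha\ge1$ and $\beta\ge0$.
\end{ass}

The independent sampling in Assumption \ref{ass:noise} is implicit in \cite{shi}, where it is needed for the factor $1/K$. We set
\[
N=ET,\qquad \Delta=F(\zb^0)-F^{\inf},\qquad \bar\delta^2=\frac1M\sum_m\delta_m^2,\qquad
\G=\frac1{RT}\sum_{r=0}^{R-1}\sum_{t=0}^{T-1}\Ex\|\nabla F(\zb^{r,t})\|^2 .
\]

\begin{thm}[Convergence Bound]\label{thm:main}
Suppose that Assumptions \ref{ass:lower}--\ref{ass:inter} hold, that $\eta LE\le\frac12$, and that $\rho:=\alpha\eta^2L^2N(N-1)<\frac14$. Then
\begin{equation}\label{eq:main}
\G\le\frac{2}{1-4\rho}\left(\frac{\Delta}{\eta NR}+\frac{\eta L\sigma^2}{K}+\eta^2L^2\Gamma\right),
\end{equation}
where
\[
\Gamma=\Big(E-1+\frac{E(T-1)(M-1)}{K}\Big)\sigma^2+E(E-1)\bar\delta^2+N(N-1)\beta .
\]
\end{thm}
\begin{proof}
The proof is given in the Appendix.
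\end{proof}

The first two terms of \eqref{eq:main} are those of synchronous SGD. The quantity $\Gamma$ is the cost of infrequent averaging, and it vanishes when $E=T=1$. Comparing coefficients gives the bound in the form used in \cite{shi}.

\begin{cor}[Corrected Form of the \fedmega Theorem]\label{cor:source}
Suppose that Assumptions \ref{ass:lower}--\ref{ass:inter} hold and that
\begin{equation}\label{eq:step}
0<\eta\le\begin{cases}
1/(2LE), & E=1,\ T=1,\\
1\big/\big(8L\sqrt{(5/3)\alpha E(E-1)}\big), & E\ge2,\ T=1,\\
1\big/\big(8EL\sqrt{3\alpha T(T-1)}\big), & E\ge1,\ T\ge2.
\end{cases}
\end{equation}
Then, with $a=1$ and $b=E$,
\begin{align}
\G\le{}&\frac{4\Delta}{\eta ETR}+\frac{160\,a}{3K}\eta^2L^2E(M-1)(T-1)\sigma^2+16\eta^2L^2(E-1)(\sigma^2+6b\bar\delta^2)\nonumber\\
&+\frac{32}{3}\eta^2L^2E\beta\big[5ET(T-1)+9(E-1)\big]+\frac4K\eta L\sigma^2 .\label{eq:source}
\end{align}
One may take $b=1$ if $E\le46$. One may take any $a\ge0$ if $\eta LE(T-1)(M-1)\le\frac{11}{12}$, and this condition always holds when $M\le13$.
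\end{cor}
\begin{proof}
The three cases of \eqref{eq:step} give $\rho=0$, $\rho\le\frac3{320}$, and $\rho\le\frac{T}{192(T-1)}$, so $\rho\le\frac1{96}$. The condition $\eta LE\le\frac12$ is explicit for $N=1$, and follows from $(\eta LN)^2\le2\rho$ for $N\ge2$. Thus \eqref{eq:main} holds with a prefactor of at most $\frac{48}{23}<4$. The number $N(N-1)$ equals $E(E-1)$ for $T=1$ and is at most $2E^2T(T-1)$ for $T\ge2$. Hence \eqref{eq:source} follows term by term.

If $E\le46$, then $\frac{48}{23}E\le96$, so $b=1$ suffices. If $\eta LE(T-1)(M-1)\le\frac{11}{12}$, then the two terms of \eqref{eq:main} containing $1/K$ add up to at most $\frac{48}{23}\cdot\frac{23}{12}\,\eta L\sigma^2/K=4\eta L\sigma^2/K$, so $a=0$ suffices. Finally, \eqref{eq:step} gives $\eta LE(T-1)\le\frac1{8\sqrt3}$, and $\frac{12}{8\sqrt3}<\frac{11}{12}$.
\end{proof}

\begin{Rem}\label{rem:printed}
The statement printed as \cite[Theorem 1]{shi} is \eqref{eq:source} with $a=\eta L$ and $b=1$, under \eqref{eq:step}. The first discrepancy appears to be a misprint, since the last display in the appendix of \cite{shi} yields a term of order $\eta^2$ rather than $\eta^3$. The second arises in the bound on the quantity $T_4$ in that appendix, where the coefficient of $\bar\delta^2$ loses a factor $E$ present in the preceding display.
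\end{Rem}

The corrections preserve the linear speedup in $K$, $E$, and $T$ for large $R$.

\begin{cor}[Linear Speedup]
Suppose that Assumptions \ref{ass:lower}--\ref{ass:inter} hold, $R\ge8\alpha KET$, and $\eta=\frac1L\sqrt{\frac{K}{ETR}}$. Then
\[
\G\le\frac{4(L\Delta+\sigma^2)}{\sqrt{KETR}}+\frac4R\left[\Big(M-1+\frac KT\Big)\sigma^2+\frac{KE}{T}\bar\delta^2+KET\beta\right].
\]
\end{cor}
\begin{proof}
Both $\rho$ and $(\eta LE)^2$ are at most $\alpha KN/R\le\frac18$. Substitute $\eta$ into \eqref{eq:main}.
\end{proof}

\section{Counterexamples}\label{sec:counter}

Both examples have $d=1$ and $\zb^0=0$, and use the convex functions
\[
f_c(x)=\tfrac12x_+^2-cx,\qquad f_c'(x)=x_+-c .
\]
Each $f_c$ is $1$-smooth, and $\inf f_c=-c^2/2$ for $c\ge0$. In both examples $F_m=F$ for all $m$, so we take $L=\alpha=1$ and $\beta=0$.

\subsection{The Intra-Orbit Dissimilarity Term}

\begin{prop}
Let $E\ge2$ and $b<(E-1)/3456$. Then \eqref{eq:source} fails, for every $a$, on an instance satisfying Assumptions \ref{ass:lower}--\ref{ass:inter} and \eqref{eq:step}. In particular, $b=1$ fails for $E=4000$.
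\end{prop}
\begin{proof}
Take $M=T=1$, $K_0=2$, $\sigma=0$, and $\eta=1/(16E)$, which satisfies \eqref{eq:step}. Put $\gamma=\eta E$ and $q=1-(1-\eta)^E\in(0,\gamma]$, and let $F_{1,1}=f_\gamma$ and $F_{1,2}=f_{-q}$. Then $F=f_c$ with $c=(\gamma-q)/2$, and Assumption \ref{ass:intra} holds with $\bar\delta=\gamma$.

After $e$ steps from $0$, the two satellites are at $\gamma(1-(1-\eta)^e)$ and $-\eta qe$. For $e=E$ these points are $\gamma q$ and $-\gamma q$. Therefore every global model is $0$, and $\G=c^2$ for all $R$. By Taylor's theorem,
\[
2c=(1-\eta)^E-1+\eta E\ge\binom E2\eta^2-\binom E3\eta^3\ge\frac{\eta(E-1)\gamma}{3},
\]
so $\G\ge\eta^2(E-1)^2\bar\delta^2/36$. As $R\to\infty$, the right side of \eqref{eq:source} tends to $96b\,\eta^2(E-1)\bar\delta^2$, which is strictly smaller.
\end{proof}

\subsection{The Inter-Orbit Noise Term}

\begin{prop}
Let $0<\eta\le1/20$ and $a<3/5120$. Then \eqref{eq:source} fails, for every $b$, on an instance with $L=1$ satisfying Assumptions \ref{ass:lower}--\ref{ass:inter} and \eqref{eq:step}. In particular, $a=\eta L$ fails for $\eta=10^{-4}$.
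\end{prop}
\begin{proof}
Take $K_0=E=1$ and $T=2$, so that \eqref{eq:step} holds and $\bar\delta=0$. Give every satellite the loss $f_c$ with $c=\eta/(4-\eta)$. Its stochastic gradient is $f_c'(x)+\varepsilon$ with a fresh uniform sign $\varepsilon$, so $\sigma=1$.

Let $\phi(x,\varepsilon,\varepsilon')$ be the result of two steps from $x$ with signs $\varepsilon,\varepsilon'$. It is $1$-Lipschitz in $x$, because $x\mapsto x-\eta x_+$ is. The first step from $0$ leads to $\eta(c-\varepsilon)$, whose positive part has mean $\eta(1+c)/2$. Hence
\[
\Ex\,\phi(0,\varepsilon,\varepsilon')=2\eta c-\tfrac12\eta^2(1+c)=0,\qquad |\phi(0,\varepsilon,\varepsilon')|\le5\eta\le1 .
\]
With the signs of round $r$, we have $|\zb^{r+1}|\le|\zb^r|+\big|\frac1M\sum_m\phi(0,\varepsilon_m,\varepsilon_m')\big|$. It follows that $(\Ex|\zb^r|^2)^{1/2}\le r/\sqrt M$. Fix $R$ and keep only the terms of $\G$ with $t=0$. Since $f_c'$ is Lipschitz and $f_c'(0)=-c$,
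\[
\liminf_{M\to\infty}\G\ge c^2/2\ge\eta^2/32 .
\]
As $M\to\infty$, the right side of \eqref{eq:source} tends to $c^2/(\eta R)+\frac{160}{3}a\eta^2$. This is less than $\eta^2/32$ for large $R$.
\end{proof}

\section{Conclusion}

This paper derived the convergence of \fedmega from one descent inequality and one drift estimate. The two time scales enter the drift estimate through the kernel and the rank of a single projection, so no coupled recursion is needed. The resulting bound implies the theorem of \cite{shi} after two corrections, and both corrections were shown to be necessary.

\appendix[Proof of Theorem \ref{thm:main}]

\subsection{Preliminaries}

For a random $K\times d$ matrix $\bm X$ with one row $\bm x_{m,k}$ per satellite, let
\[
\tn{\bm X}^2=\frac1K\sum_{m,k}\Ex\|\bm x_{m,k}\|^2 .
\]
Let $\bm P$ be the $K\times K$ matrix that replaces each row by the average over its orbit, and let $\bm Q$ replace each row by the average of all rows. These are orthogonal projections with $\bm{PQ}=\bm{QP}=\bm Q$. Hence $\bm Q$, $\bm P-\bm Q$, and $\bm I$ are orthogonal projections with traces $1$, $M-1$, and $K$, and none of them increases $\tn{\cdot}$.

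Within a global round $r$, number the steps by $n=tE+e$, where $0\le t<T$ and $0\le e<E$. Let $\bm Z_n$ have rows $\bz_{m,k}^{r,t,e}$, so that every row of $\bm Q\bm Z_{tE}$ is $\zb^{r,t}$. Write the matrix of stochastic gradients at step $n$ as
\begin{equation}\label{eq:split}
\bm G_n=\bm\Xi_n+\bm U_n+\bm W_n+\bm V_n ,
\end{equation}
where $\bm\Xi_n$ is the sampling noise. The other three matrices have the following rows and, by Assumptions \ref{ass:smooth}, \ref{ass:intra}, and \ref{ass:inter}, the following bounds:
\begin{equation}\label{eq:parts}
\begin{aligned}
\bm U_n&:\ \nabla F_{m,k}(\bz_{m,k}^{r,t,e})-\nabla F_{m,k}(\zb^{r,t}), &\qquad \tn{\bm U_n}&\le L\tn{\bm Z_n-\bm Q\bm Z_{tE}},\\
\bm W_n&:\ \nabla F_{m,k}(\zb^{r,t})-\nabla F_m(\zb^{r,t}), & \tn{\bm W_n}&\le\bar\delta,\\
\bm V_n&:\ \nabla F_m(\zb^{r,t}), & \tn{\bm V_n}^2&\le\beta+\alpha\Ex\|\nabla F(\zb^{r,t})\|^2 .
\end{aligned}
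\end{equation}
Note that $\bm P\bm W_n=\bm Q\bm W_n=\bm 0$.

By Assumption \ref{ass:noise}, the rows $\bm\xi_{s,i}$ of the matrices $\bm\Xi_s$ satisfy $\Ex\langle\bm\xi_{s,i},\bm\xi_{s',i'}\rangle=0$ for $(s,i)\ne(s',i')$. For deterministic orthogonal projections $\bm\Pi_s$, expanding the square therefore gives
\begin{equation}\label{eq:noise}
\tn{\sum_s\bm\Pi_s\bm\Xi_s}^2=\frac1K\sum_{s,i}(\bm\Pi_s)_{ii}\,\Ex\|\bm\xi_{s,i}\|^2\le\frac{\sigma^2}{K}\sum_s\tr\bm\Pi_s .
\end{equation}

The only drift quantity in the proof is $u$, the mean of $\tn{\bm U_n}^2$ over all $RN$ steps of the algorithm. It is finite, as are all expectations below, because the gradients are Lipschitz and the noise is square integrable.

\subsection{Proof of Theorem}

\emph{Descent.} Fix $r,t$, and put $\gamma=\eta E$ and $\bm g=\nabla F(\zb^{r,t})$. Aggregation preserves the average model, so $\zb^{r,t+1}=\zb^{r,t}-\gamma(\bm h+\bm\zeta)$. Here $\bm h$ and $\bm\zeta$ are the averages of the $KE$ exact gradients and the $KE$ noise vectors of this intra-orbit round. We have $\Ex\langle\bm g,\bm\zeta\rangle=0$, and \eqref{eq:noise} with $\bm\Pi_s=\bm Q$ gives $\Ex\|\bm\zeta\|^2\le\sigma^2/(KE)$. By smoothness and then $\gamma L\le\frac12$,
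\begin{align*}
\Ex\big[F(\zb^{r,t+1})-F(\zb^{r,t})\big]
&\le\Ex\big[-\gamma\langle\bm g,\bm h\rangle+\gamma^2L\|\bm h\|^2+\gamma^2L\|\bm\zeta\|^2\big]\\
&\le\frac\gamma2\Big(\Ex\|\bm h-\bm g\|^2-\Ex\|\bm g\|^2+\frac{2\eta L\sigma^2}{K}\Big).
\end{align*}
The vector $\bm h-\bm g$ is the average of all rows of $\bm U_{tE},\dots,\bm U_{tE+E-1}$, so $\Ex\|\bm h-\bm g\|^2\le\frac1E\sum_e\tn{\bm U_{tE+e}}^2$. Summing over $r,t$ and using Assumption \ref{ass:lower}, we obtain
\begin{equation}\label{eq:descent}
\G\le A+u,\qquad A:=\frac{2\Delta}{\eta NR}+\frac{2\eta L\sigma^2}{K}.
\end{equation}

\emph{Drift.} Fix $r$ and $n=tE+e$. The rows of $\bm Z_0$ are equal and $\bm P^2=\bm P$, so \eqref{eq:local} and \eqref{eq:intra} give $\bm Z_{tE}=\bm Z_0-\eta\bm P\sum_{s<tE}\bm G_s$. Subtracting $\bm Q\bm Z_{tE}$ and adding the last $e$ steps yields
\begin{equation}\label{eq:identity}
\bm Z_n-\bm Q\bm Z_{tE}=-\eta\sum_{s<n}\bm\Pi_s\bm G_s,\qquad
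\bm\Pi_s=\begin{cases}\bm P-\bm Q,& s<tE,\\ \bm I,& tE\le s<n.\end{cases}
\end{equation}
Substituting \eqref{eq:split} turns $\sum_{s<n}\bm\Pi_s\bm G_s$ into four sums. The sum for $\bm\Xi$ is bounded by \eqref{eq:noise}. The sum for $\bm W$ has at most $e$ nonzero terms, so its squared norm is at most $e^2\bar\delta^2\le eE\bar\delta^2$. To the sums for $\bm U$ and $\bm V$ we apply the Cauchy--Schwarz inequality. With the first line of \eqref{eq:parts}, this gives
\[
\tn{\bm U_n}^2\le4\eta^2L^2\left[\Big(e+\frac{tE(M-1)}{K}\Big)\sigma^2+eE\bar\delta^2+n\sum_{s=0}^{N-1}\Big(\tn{\bm U_s}^2+\tn{\bm V_s}^2\Big)\right].
\]
Now average over $n$ and $r$. The means of $e$, $t$, and $n$ are $\frac{E-1}2$, $\frac{T-1}2$, and $\frac{N-1}2$. The sum over $s$ does not depend on $n$, and by \eqref{eq:parts} its mean over $r$ is at most $N(u+\beta+\alpha\G)$. Since $\alpha\ge1$,
\begin{equation}\label{eq:drift}
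u\le2\eta^2L^2\Gamma+2\rho\,(u+\G).
\end{equation}

By \eqref{eq:descent}, both $u$ and $\G$ are at most $A+u$. Adding $A$ to \eqref{eq:drift} thus gives $A+u\le A+2\eta^2L^2\Gamma+4\rho(A+u)$. Hence
\[
\G\le A+u\le\frac{A+2\eta^2L^2\Gamma}{1-4\rho},
\]
which is \eqref{eq:main}. \qed

\end{document}
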